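# A short proof of the tightness bounds for robust dissipativity of interval uncertain linear systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Barb, Ben-Tal, and Nemirovski gave computable lower bounds on the largest level of box uncertainty at which six dissipativity problems remain solvable. Under conditions on the supply and on the output matrices, their bounds are tight within a factor $\vartheta(\mu)$ depending only on a rank $\mu$; for interval uncertainty the factor is at most $\pi/2$. We give a short self-contained proof of this result, including the matrix cube theorem on which it rests and all the stated values of $\vartheta$. No semidefinite duality is used: in a suitable basis, the required multipliers are matrix absolute values. Two applications of the arithmetic-geometric mean inequality bound $\vartheta(\mu)$ for every $\mu$ and evaluate it for even $\mu$.

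**Key words.** dissipative systems, box uncertainty, matrix cube theorem, Gaussian quadratic forms

**AMS subject classifications.** 93D09, 90C22, 15A45, 60E15

## 1. Introduction and motivation

A certificate of stability or passivity is useful only if it survives errors in the model. Consider the system

$$\dot z=Az+Bu,\qquad y=Cz+Du,\qquad z\in\mathbf R^n,\ u\in\mathbf R^m,\ y\in\mathbf R^p,$$

whose matrix $\Sigma=\begin{bmatrix}A&B\\C&D\end{bmatrix}$ is known only to lie in a box

$$\mathcal U_\rho=\Big\{\Sigma_0+\sum_{\ell=1}^N v_\ell\,d\Sigma_\ell:\ \|v\|_\infty\le\rho\Big\}.\tag{1}$$

*Interval uncertainty* is the case where each $d\Sigma_\ell$ has one nonzero entry. Let $\rho^*$ be the supremum of the levels at which a single certificate serves the whole box. Even checking a given certificate is NP-hard in general [1, 8], so one settles for a lower bound $\widehat\rho$ defined by a moderate number of linear matrix inequalities (LMIs). This raises the question:

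(?) *How much smaller than $\rho^*$ can $\widehat\rho$ be?*

The main result of Barb, Ben-Tal, and Nemirovski [1, Propositions 4.2–4.5] is that, under the conditions listed in Theorem 3.4 below,

$$\widehat\rho\le\rho^*\le\vartheta(\mu)\,\widehat\rho.\tag{2}$$

Here $\mu$ bounds the ranks of the perturbations of the LMIs, and

$$\vartheta(k)\le\frac{\pi\sqrt k}{2},\qquad \vartheta(1)=1,\quad\vartheta(2)=\frac\pi2,\quad\vartheta(3)=1.73\ldots,\quad\vartheta(4)=2.\tag{3}$$

The difficulty lies in the matrix cube theorem of Ben-Tal and Nemirovski [2], which [1] quotes. The proof in [2] passes to a dual semidefinite program, eliminates dual variables by solving an auxiliary program in closed form, and uses the remaining dual matrix as the covariance of a Gaussian vector. Separate arguments give the general bound in (3) and the value $\vartheta(2)$. Helton, Klep, McCullough, and Schweighofer [6] reproved the theorem through operator dilations and showed that $\vartheta$ is optimal. They also evaluated $\vartheta(k)$ for all $k$, by a long analysis of incomplete beta functions. Sun and Xu [9, Lemma 3.2] recently obtained the even-rank constant for Gaussian quadratic forms with at most $k/2$ eigenvalues of each sign. For complex versions of the theorem, see [3, 4].

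Our goal is to prove (2) and (3), with the same function $\vartheta$, by simpler means. There are two main simplifications.

- The dual and auxiliary programs are replaced by one differentiation at a minimum point (Lemma 3.1). No duality, separation, or dilation theorem is needed.
- One chain of inequalities gives the general bound in (3), the values $\vartheta(2)$ and $\vartheta(4)$, and indeed the formula of [6] for every even $k$ (Proposition 3.3). It does not distinguish between signatures of quadratic forms. The value $\vartheta(3)$ takes a few more lines.

Several ingredients are borrowed. The definition of $\vartheta$ and the Gaussian averaging are from [2], and the approximating LMIs are those of [1]. Choosing a basis by an extremal problem involving the determinant is a classical device; see Lewis [7]. Combining the Fourier formula for a first moment with the arithmetic-geometric mean inequality is Haagerup's method for the Khintchine inequality [5]. The threshold used for $\vartheta(3)$ is an instance of the "equipoint" of [6].

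Section 2 states the six problems, section 3 contains all the proofs, and section 4 gives two examples.

We write $\mathbf S^\nu$ for the real symmetric $\nu\times\nu$ matrices and $|M|=(M^2)^{1/2}$ for $M\in\mathbf S^\nu$. Diagonalizing $M$ shows three facts: $|M|\succeq\pm M$; $\operatorname{Tr}|M|\ge\operatorname{Tr}(OM)$ for every orthogonal $O$; and $OM=MO=|M|$ for some orthogonal $O$. Throughout, $\xi$ is a standard Gaussian vector of the appropriate dimension.

## 2. Dissipativity under uncertainty

Fix a symmetric *supply matrix* $P=\begin{bmatrix}Q&L\\L^T&R\end{bmatrix}$ with $Q\in\mathbf S^p$ and $R\in\mathbf S^m$. For $Z\in\mathbf S^n$, define symmetric matrices $S_\Sigma$ and $T_\Sigma[Z]$ by their quadratic forms in $w=(z,u)$:

$$w^TS_\Sigma w=\begin{bmatrix}Cz+Du\\u\end{bmatrix}^TP\begin{bmatrix}Cz+Du\\u\end{bmatrix},\qquad w^TT_\Sigma[Z]w=2z^TZ(Az+Bu).$$

These are the supply rate and the derivative of $z^TZz$ along a trajectory. Put $\mathbb D_\Sigma[Z]=S_\Sigma-T_\Sigma[Z]$. A *dissipativity certificate* for $\Sigma$ is a matrix $Z\succeq0$ with $\mathbb D_\Sigma[Z]\succeq0$ [10]. As in [1], the nominal system $\Sigma_0$ is controllable and dissipative, and $Z_{av}$, $Z_{req}$ are its least and greatest certificates. They enter our arguments only as fixed positive semidefinite matrices.

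For a state feedback $u=Fz$, put $\Phi=\begin{bmatrix}I\\F\end{bmatrix}$. The problems of [1] are built from two constraints, in which $G,H\in\mathbf S^n$:

$$\mathbb D_\Sigma[G]\succeq0\qquad\forall\,\Sigma\in\mathcal U_\rho,\tag{4a}$$

$$\Phi^T\mathbb D_\Sigma[H]\Phi\prec0\qquad\forall\,\Sigma\in\mathcal U_\rho.\tag{4b}$$

Let $\epsilon\in(0,1)$ and $\delta>0$ be given. Each problem asks for the supremum $\rho^*$ of those $\rho\ge0$ at which its constraints are solvable. We set $\sup\emptyset=0$.

**Problem 1** (common certificate). The unknown $G$ satisfies (4a) and belongs to a given set of positive semidefinite matrices described by an LMI.

**Problems 2A and 2B** (extracting available storage). The constraints are (4a), (4b), and $(1-\epsilon)Z_{av}\preceq H\prec G$. In 2A, $F$ is given and $G,H$ are unknown. In 2B, $H$ is given and $G,F$ are unknown.

**Problems 3A and 3B** (providing required supply). These are 2A and 2B with the last constraint replaced by $0\preceq G\prec H\preceq(1+\delta)Z_{req}$.

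**Problem 3C** (linear-quadratic control). Here $P\succeq0$ and $Z_{req}\succ0$. The unknowns $F,H$ satisfy (4b) and $0\prec H\preceq(1+\delta)Z_{req}$.

Blocks of $\Sigma_0$ carry the subscript $0$. In Problems 2B and 3B we assume, as does [1], that

$$K^{-1}:=D_0^TQD_0+L^TD_0+D_0^TL+R\succ0.$$

A block of $\Sigma$ is called *certain* if it vanishes in every $d\Sigma_\ell$.

## 3. Processing the problems

### 3.1. The matrix cube theorem

We first show that a trace inequality valid under all substitutions becomes a matrix inequality in some basis.

**Lemma 3.1.** *Let $M_0,\dots,M_N\in\mathbf S^\nu$, and suppose that*

$$f(W):=\operatorname{Tr}\Big(W^TM_0W-\sum_{\ell=1}^N|W^TM_\ell W|\Big)>0$$

*for every nonzero $\nu\times\nu$ matrix $W$. Then $W^TM_0W\succ\sum_{\ell=1}^N|W^TM_\ell W|$ for some invertible $W$.*

*Proof.* Since $f$ is continuous and homogeneous of degree two, $f(W)\ge c\|W\|^2$ for some $c>0$. So $f$ attains its minimum over the closed set $\{\det W=1\}$, say at $W_0$. Replacing each of $M_0,\dots,M_N$ by $W_0^TM_\ell W_0$, we may assume that $W_0=I$.

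Let $\Omega=M_0-\sum_{\ell\ge1}|M_\ell|$, and let $\Theta=\Omega-\nu^{-1}(\operatorname{Tr}\Omega)I$ be its traceless part. Choose orthogonal $O_\ell$ with $O_\ell M_\ell=M_\ell O_\ell=|M_\ell|$. Since $\det e^{t\Theta}=1$,

$$f(I)\le f(e^{t\Theta})\le\operatorname{Tr}\Big(e^{t\Theta}M_0e^{t\Theta}-\sum_{\ell\ge1}O_\ell\, e^{t\Theta}M_\ell e^{t\Theta}\Big)=f(I)+2t\operatorname{Tr}(\Theta\Omega)+o(t)$$

as $t\to0$ from either side. Hence $0=\operatorname{Tr}(\Theta\Omega)=\operatorname{Tr}\Theta^2$. Thus $\Theta=0$ and $\Omega=\nu^{-1}f(I)\,I\succ0$. $\square$

Following [2], for $k\ge1$ let $\vartheta(k)$ be the least constant such that

$$\|\alpha\|_1\le\vartheta(k)\,\mathbf E\Big|\sum_{j=1}^k\alpha_j\xi_j^2\Big|\qquad\forall\,\alpha\in\mathbf R^k.$$

It is finite, since the expectation is a norm of $\alpha$, and it is nondecreasing in $k$. By rotation invariance of $\xi$, every symmetric $M$ of rank at most $k$ satisfies

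$$\operatorname{Tr}|M|\le\vartheta(k)\,\mathbf E|\xi^TM\xi|.\tag{5}$$

For $M_0,\dots,M_N\in\mathbf S^\nu$ and $\rho\ge0$, consider a robust inequality and a computable test for it:

$$M_0+\sum_{\ell=1}^Nv_\ell M_\ell\succeq0\quad\text{whenever }\|v\|_\infty\le\rho;\tag{R$_\rho$}$$

$$M_0\succeq\rho\sum_{\ell=1}^NX_\ell\quad\text{for some }X_\ell\in\mathbf S^\nu\text{ with }X_\ell\succeq\pm M_\ell.\tag{C$_\rho$}$$

Their *strict versions* have $\succ$ in the inequality containing $M_0$.

**Proposition 3.2** (matrix cube theorem). *Let $M_1,\dots,M_N$ have ranks at most $\mu$, where $\mu\ge1$. Then*

$$(\mathrm R_{\vartheta(\mu)\rho})\ \Rightarrow\ (\mathrm C_\rho)\ \Rightarrow\ (\mathrm R_\rho),$$

*and the same holds for the strict versions.*

*Proof.* The second implication follows from $v_\ell M_\ell\succeq-\rho X_\ell$. The first is trivial for $\rho=0$. Otherwise we divide $M_0$ by $\rho$ and assume $\rho=1$.

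Consider the strict version. Choosing the worst signs of the $v_\ell$ gives

$$x^TM_0x>\vartheta(\mu)\sum_{\ell\ge1}|x^TM_\ell x|\qquad\forall\,x\ne0.$$

For $W\neq0$, substitute $x=W\xi$, which is nonzero almost surely, and take expectations. Since $W^TM_\ell W$ has rank at most $\mu$, (5) gives $f(W)>0$. With $W$ from Lemma 3.1, the matrices

$$X_\ell=W^{-T}\,|W^TM_\ell W|\,W^{-1}\tag{6}$$

satisfy $X_\ell\succeq\pm M_\ell$ and $\sum_\ell X_\ell\prec M_0$.

For the nonstrict version, apply this to $M_0+\tau I$ with $\tau>0$. The resulting matrices satisfy $0\preceq X_\ell\preceq M_0+\tau I$, so we may take a limit point as $\tau\to0$. $\square$

### 3.2. Evaluating the factor

**Proposition 3.3.** *For every $k\ge1$,*

$$\frac1{\vartheta(k)}\ge\frac2\pi\int_0^{\pi/2}\cos^{k/2}\varphi\,d\varphi,\tag{7}$$

*with equality for even $k$. Moreover, all the relations (3) hold.*

*Proof.* Let $q=\sum_j\alpha_j\xi_j^2$ and $a_j=|\alpha_j|$. By homogeneity and continuity, we may assume that $\sum_ja_j=1$ and that all $a_j>0$. Recall that

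$$\frac\pi2|q|=\int_0^\infty(1-\cos tq)\,\frac{dt}{t^2},\qquad \mathbf Ee^{itq}=\prod_j(1-2i\alpha_jt)^{-1/2}.$$

Since $\mathbf E\cos tq\le|\mathbf Ee^{itq}|$, we obtain

$$\begin{aligned}
\frac\pi2\,\mathbf E|q|&\ge\int_0^\infty\Big[1-\prod_j(1+4a_j^2t^2)^{-1/4}\Big]\frac{dt}{t^2}\\
&\ge\sum_ja_j\int_0^\infty\Big[1-(1+4a_j^2t^2)^{-1/(4a_j)}\Big]\frac{dt}{t^2}\\
&=\int_0^{\pi/2}\sum_ja_j\cos^{1/(2a_j)}\varphi\,d\varphi\ \ge\ \int_0^{\pi/2}\cos^{k/2}\varphi\,d\varphi.
\end{aligned}$$

The second and third inequalities are both the arithmetic-geometric mean inequality $\prod_jx_j\le\sum_ja_jx_j^{1/a_j}$. For the equality, put $s=1/(2a_j)$, substitute $t=s\tan\varphi$, and integrate by parts. The boundary terms vanish, and the $j$th integral becomes

$$\frac1s\int_0^{\pi/2}(1-\cos^s\varphi)\,d(-\cot\varphi)=\int_0^{\pi/2}\cos^s\varphi\,d\varphi.$$

This proves (7).

If $k$ is even and $\alpha_j=(-1)^j/k$, then $\mathbf Ee^{itq}>0$ and the $a_j$ are equal, so every step is an equality. In particular, $\vartheta(2)=\pi/2$ and $\vartheta(4)=2$. Clearly $\vartheta(1)=1$.

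For $k\ge2$, Bernoulli's inequality gives $\cos^{k/2}\varphi\ge1-k\varphi^2/4$. Integrating over $[0,2/\sqrt k]$ shows that the integral in (7) is at least $4/(3\sqrt k)$. Hence $\vartheta(k)\le\pi\sqrt k/2$.

Finally, let $k=3$. Let $r\in(0.596,0.5961)$ be the root of $r^3+3r=2$, and put $\kappa=6r-3$. By Archimedes' theorem, $|\xi_1|/\|\xi\|_2$ is uniform on $[0,1]$, and it is independent of $\|\xi\|_2$. So $\sigma=\operatorname{sign}(\xi_1^2-r^2\|\xi\|_2^2)$ satisfies

$$\mathbf E\,\sigma\xi_1^2=1-2r^3=\kappa,\qquad\mathbf E\,\sigma\|\xi\|_2^2=3(1-2r)=-\kappa.$$

By symmetry, $\mathbf E\,\sigma\xi_2^2=\mathbf E\,\sigma\xi_3^2=-\kappa$. If all $\alpha_j$ have the same sign, then $\mathbf E|q|=\|\alpha\|_1$. Otherwise, up to order and an overall sign, $\alpha_1>0>\alpha_2,\alpha_3$, and $\mathbf E|q|\ge\mathbf E\,\sigma q=\kappa\|\alpha\|_1$. Equality holds for $q=\xi_1^2-r^2\|\xi\|_2^2$. Thus $\vartheta(3)=1/\kappa=1.73\ldots$ $\square$

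### 3.3. Approximating the problems

To apply Proposition 3.2, we need inequalities that are affine in $\Sigma$ for fixed unknowns, and affine in the unknowns for fixed $\Sigma$. We write those of [1] in compact form and check each by a Schur complement. Put

$$\Delta=[\,C-C_0\ \ \ D-D_0\,],\qquad Q_\pm=\tfrac12(|Q|\pm Q),\qquad J_\Sigma=S_\Sigma-\Delta^TQ\Delta.$$

The matrix $J_\Sigma$ is affine in $\Sigma$, because

$$w^TJ_\Sigma w=w^TS_{\Sigma_0}w+2g(w)^T\Delta w,\qquad g(w):=Q(C_0z+D_0u)+Lu.\tag{8}$$

Each inequality below is imposed for all $\Sigma\in\mathcal U_\rho$.

**Constraint (4a).** Replace it by

$$\begin{bmatrix}J_\Sigma-T_\Sigma[G]&\Delta^TQ_-^{1/2}\\Q_-^{1/2}\Delta&I\end{bmatrix}\succeq0.\tag{9}$$

The Schur complement of $I$ is $\mathbb D_\Sigma[G]-\Delta^TQ_+\Delta$. So (9) implies (4a), and they are equivalent if $Q\preceq0$ or if $C,D$ are certain.

**Constraint (4b) in Problems 2A and 3A.** Replace it by

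$$\begin{bmatrix}\Phi^T(T_\Sigma[H]-J_\Sigma)\Phi&\Phi^T\Delta^TQ_+^{1/2}\\Q_+^{1/2}\Delta\Phi&I\end{bmatrix}\succ0.\tag{10}$$

The Schur complement of $I$ is

$$-\Phi^T\big(\mathbb D_\Sigma[H]+\Delta^TQ_-\Delta\big)\Phi.\tag{11}$$

So (10) implies (4b), and they are equivalent if $Q\succeq0$ or if $C,D$ are certain.

**Constraint (4b) in Problems 2B and 3B.** Let $\Lambda$ be the lower right $m\times m$ block of $J_\Sigma$, and put $\Gamma=2K-K\Lambda K$. Both are affine in $\Sigma$. Replace (4b) by

$$\begin{bmatrix}\Phi^T(T_\Sigma[H]-J_\Sigma)\Phi+F^T\Lambda F&\Phi^T\Delta^TQ_+^{1/2}&F^T\\Q_+^{1/2}\Delta\Phi&I&0\\F&0&\Gamma\end{bmatrix}\succ0.\tag{12}$$

The terms quadratic in $F$ cancel. This inequality says that $\Gamma\succ0$ and that the matrix (11) is $\succ F^T(\Gamma^{-1}-\Lambda)F$. When $\Gamma\succ0$,

$$\Gamma^{-1}-\Lambda=(\Gamma^{-1}-K^{-1})\,\Gamma\,(\Gamma^{-1}-K^{-1})\succeq0,$$

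so (12) implies (10). If $D$ is certain, then $\Lambda=K^{-1}$ and $\Gamma=K$, so (12) is equivalent to (10).

**Constraint (4b) in Problem 3C.** Pass to the unknowns $U=H^{-1}$ and $V=FU$, and put $Y=\begin{bmatrix}CU+DV\\V\end{bmatrix}$. Multiplying (4b) by $U$ on both sides gives $Y^TPY\prec AU+BV+(AU+BV)^T$. Hence (4b) is equivalent to

$$\begin{bmatrix}AU+BV+(AU+BV)^T&Y^TP^{1/2}\\P^{1/2}Y&I\end{bmatrix}\succ0.\tag{13}$$

The constraint on $H$ becomes $U\succeq(1+\delta)^{-1}Z_{req}^{-1}$.

### 3.4. Tightness of the approximations

By (1), each of (9), (10), (12), and (13) has the form $(\mathrm R_\rho)$ or its strict version, with $M_0,\dots,M_N$ affine in the unknowns. Replace each by the corresponding version of $(\mathrm C_\rho)$, and keep the constraints that do not involve $\Sigma$. The result is a system of LMIs of polynomial size, the *approximating system* of the problem.

These are the systems (31), (36), (44), and (51) of [1], with their side constraints. In (50)–(51) of [1], the inequality coming from (13) appears with a nonstrict sign. It must be read as strict, as Example 2 shows.

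Let $\widehat\rho$ be the supremum of the levels at which the approximating system is solvable. Let $\mu\ge1$ bound the ranks of all its matrices $M_\ell$ with $\ell\ge1$, for all values of the unknowns. We can now prove the main result of [1].

**Theorem 3.4.** *Consider any of the six problems, under the assumptions of section 2.*

(i) *Every solution of the approximating system yields a solution of the problem at the same level. In particular, $\widehat\rho\le\rho^*$.*

(ii) *Suppose that the following condition holds.*

| Problem | Condition |
|---|---|
| 1 | $C,D$ are certain; or $Q\preceq0$ |
| 2A, 3A | $C,D$ are certain; or $Q=0$ |
| 2B, 3B | $C,D$ are certain; or $Q=0$ and $D$ is certain |
| 3C | none |

*Then $\rho^*\le\vartheta(\mu)\widehat\rho$, where $\vartheta$ satisfies (3).*

(iii) *If, in addition, every $d\Sigma_\ell$ has rank at most $k$, where $k\geq1$, then one may take $\mu=2k$. In particular, for interval uncertainty the condition in (ii) gives $\rho^*\le\frac\pi2\widehat\rho$.*

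*Proof.* (i) Combine $(\mathrm C_\rho)\Rightarrow(\mathrm R_\rho)$ with the implications of section 3.3.

(ii) Under the stated condition, every replacement made in section 3.3 is an equivalence. So a solution of the problem at level $\rho$ satisfies each of the resulting inequalities $(\mathrm R_\rho)$. By Proposition 3.2, it extends to a solution of the approximating system at level $\rho/\vartheta(\mu)$. Take the supremum over $\rho$. Proposition 3.3 gives (3).

(iii) Evaluate the quadratic form of $M_\ell$ at $(w,\eta)$ for (9), and at $(z,\eta)$ for (10) and (13). Using (8), we get respectively

$$2\begin{bmatrix}-Gz\\Q_-^{1/2}\eta+g(w)\end{bmatrix}^Td\Sigma_\ell\,w,\qquad
2\begin{bmatrix}Hz\\Q_+^{1/2}\eta-g(\Phi z)\end{bmatrix}^Td\Sigma_\ell\,\Phi z,\qquad
2\begin{bmatrix}z\\ [\,I_p\ \ 0\,]P^{1/2}\eta\end{bmatrix}^Td\Sigma_\ell\begin{bmatrix}Uz\\Vz\end{bmatrix}.$$

In each case $M_\ell$ is a matrix of the form $\Psi_1^T\,d\Sigma_\ell\,\Psi_2$ plus its transpose, so its rank is at most $2k$. In the case of (12), $D$ is certain, so $\Lambda$ and $\Gamma$ are constant. Its matrices $M_\ell$ are then those of (10) bordered by zeros. $\square$

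## 4. Illustrating examples

**Example 1** (the factor $\pi/2$). The optimality of the factor in Proposition 3.2 is known [6], and for $\mu=2$ it is easy to see. Take

$$M_0=I_2,\qquad M_\ell=\begin{bmatrix}\cos\theta_\ell&\sin\theta_\ell\\\sin\theta_\ell&-\cos\theta_\ell\end{bmatrix},\qquad\theta_\ell=\frac{\pi\ell}N.$$

The inequalities $X_\ell\succeq\pm M_\ell$ force $\operatorname{Tr}X_\ell\ge2$. So $(\mathrm C_\rho)$ holds exactly when $\rho\le1/N$, and (6) with $W=I$ gives optimal multipliers. On the other hand, $(\mathrm R_\rho)$ holds exactly when $\rho\max_\varphi\sum_\ell|\cos(\varphi-\theta_\ell)|\le1$. The maximum is $(2/\pi+o(1))N$, so the ratio of the two largest levels tends to $\pi/2$.

**Example 2** (strictness in Problem 3C). Take a scalar system with $A=C=1$, $D=0$, $B=1+v_1$, and $P=I_2$. Its nominal certificates are the $Z\ge0$ with $Z^2+2Z\le1$, so $Z_{req}=\sqrt2-1$. Choose $\delta$ with $(1+\delta)Z_{req}=1/2$.

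Constraint (4b) reads $1+F^2<2(1+BF)H$. With $H\le1/2$, it fails at $B=0$. For $\rho<1$, it holds with $H=1/2$ and small $F>0$. Hence $\rho^*=1$. If (13) were nonstrict, however, then $U=2$, $V=0$, $X_1=0$ would solve the approximating system at every level. Thus Theorem 3.4(i) needs the strict sign. Parts (ii) and (iii) hold with either sign, since relaxing it can only increase $\widehat\rho$.

## 5. Conclusions

The tightness bounds of [1], under the conditions of Theorem 3.4, follow from Schur complements and two short arguments. First, Gaussian averaging turns a strict robust LMI into a trace inequality in every basis, and minimizing over bases turns this into a matrix inequality with the explicit multipliers (6). Second, the loss in the averaging is controlled by the integral (7), which is exact for even ranks. For odd $k\ge5$ we give only an upper bound on $\vartheta(k)$, which is all that [1] asserts; the exact values are in [6].
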